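\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=violet]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\cert}{\mathtt{cert}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{An Incompleteness Theorem for Monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper we study the best upper bound on the optimum of monotone submodular maximization,
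with cardinality bound $k$, that follows from a given list of function values. When the values are
marginals along one chain, as for the greedy and primal-dual algorithms, the Nemhauser--Wolsey
constraints describe this bound exactly, and it has a polynomial time approximation scheme. Our main
theorem rules out such a method in general. It is $\EXP$-hard to tell an explicit function on which
polynomially many given values certify the exact optimum from one on which no $2^k$ values certify
a factor better than $1-1/e+\eps$. Hence, unconditionally, no deterministic polynomial time algorithm
always comes within a constant less than $e/(e-1)$ of the best bound, even if it may make further
queries. An efficiently checkable proof system that does so exists if and only if $\NP=\EXP$.

We also prove an unconditional exponential lower bound for a class of proofs that includes
branch-and-cut. Finally, the best bound is $\NP$-hard to approximate for two chains, and $\EXP$-hard
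to approximate for three chains even when $k=2$.
\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ elements. A \emph{polymatroid} is a function $f:2^V\to\mathbb{R}$ with
$f(\emptyset)=0$ that satisfies the \emph{basic inequalities} of monotonicity, $f(A)\le f(A\cup B)$, and
submodularity, $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$. In monotone submodular maximization, or
$k$-MSM, we have an oracle for the values of a polymatroid and seek
$\opt_k(f):=\max_{|T|\le k}f(T)$.

The worst case of this problem is well understood. The greedy algorithm obtains an
$\eta_k:=1-(1-1/k)^k\ge 1-1/e$ fraction of the optimum~\cite{NWF78}. A better constant needs
superpolynomially many queries~\cite{NW78}, and is $\NP$-hard for explicit coverage
functions~\cite{Feige98}. On practical instances greedy does far better, and to show this one needs
an upper bound on the optimum of the instance at hand. Balkanski, Qian, and Singer~\cite{BQS21}
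gave one such bound. Chakrabarty and Cote~\cite{CC23} gave another, by a primal-dual algorithm
for the linear relaxation of an integer program of Nemhauser and Wolsey~\cite{NW81}, and proved
that it is always within $e/(e-1)$ of the optimum. They also found that neither bound dominates the
other.

All bounds of this kind have a common benchmark. Suppose we know the values of $f$ on a family
$\calQ$ of sets. The best bound that these values justify is
\[
\cert_k(f,\calQ):=\sup\{\opt_k(g)~:~g\text{ is a polymatroid that agrees with $f$ on }\calQ\}.
\]
Any smaller number is wrong for some function with the same values. This leads to our question:
\emph{is there one efficient method, or one kind of dual certificate, that proves on every instance
nearly all that the known values imply?}\smallskip

For the queries of the greedy and primal-dual algorithms the answer is yes
(Section~\ref{sec:chain}). There $\cert_k$ equals the Nemhauser--Wolsey integer program on the
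known constraints, and it can be approximated within $1+\eps$.

In general the answer is no, and the loss is as large as it can be. Our main result
(Theorem~\ref{thm:main}) turns an instance of any problem in $\EXP$ into an explicit polymatroid $F$
on $k^{O(1)}$ elements, whose optimum is known, and a family $\calQ$ of polynomial size. For a
yes-instance, the values on $\calQ$ certify the exact optimum. For a no-instance, no $2^k$ values of
$F$ certify a bound below $(\frac{e}{e-1}-\eps)\opt_k(F)$. Thus, for any constant
$1\le c<\frac{e}{e-1}$:
\begin{itemize}
\item No deterministic polynomial time algorithm always returns a valid bound of at most
$c\cdot\cert_k(f,\calQ)$, even if it is given $\calQ$ and may query further. This needs no complexity
assumption.
\item Polynomial space, which allows unlimited use of an integer programming solver, does not
suffice with polynomially many queries unless $\PSPACE=\EXP$.
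\item A system of short, efficiently checkable certificates for such bounds exists if and only if
$\NP=\EXP$.
\end{itemize}
Since the dual of~\cite{CC23} achieves $c=\frac{e}{e-1}$, the constant is tight. We also show, with
no assumption, that a proof may need exponentially many basic inequalities to bound the value of a
\emph{single} feasible set (Theorem~\ref{thm:local}). This applies to branch-and-cut on the
Nemhauser--Wolsey constraints, however large the search tree.

The technical difficulty is the oracle. It is not enough to build a list of values from which one
further value is hard to deduce, because an algorithm would just query that value. We need
exponentially many hard deductions, one for each possible optimum, such that any query is irrelevant
to almost all of them. Our tool (Lemma~\ref{lem:compare}) adds a few elements to a polymatroid so
that a few values enforce an exponential family of inequalities. Each value of the new function
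depends on just two values of the old one, so a hidden optimum stays hidden.

\subsection{Related Works and Other Results}
Instance-wise bounds are an active topic; see Zhang, Tang, and Tang~\cite{ZTT26} for recent
ones under a knapsack constraint. The query lower bound of~\cite{NW78} gives functions that have no
short certificate at all. It says nothing against a method that succeeds whenever a short certificate
is supplied.

The closest earlier obstacle is Feige's theorem~\cite{Feige98}. We observe in
Section~\ref{sec:runs} that the marginals along two chains can determine a coverage function. So
that theorem already excludes efficient algorithms if $\mathsf{P}\ne\NP$, and its gap form excludes
proof systems if $\NP\neq\mathsf{coNP}$. In those instances, however, each feasible set has a short
derivation of its value, and an integer programming solver finds the best bound. Our instances
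defeat both of these approaches, and identify the exact complexity class. Dobzinski and
Vondr\'ak~\cite{DV12} earlier combined hidden optima with computational hardness, for the task of
finding a good solution.

Seshadhri and Vondr\'ak~\cite{SV14} and Bhaskar and Kumar~\cite{BK18} studied when a partial
function extends to a submodular one. Related questions on polymatroid inequalities appear in
database theory~\cite{Han23,IMNP25}. These problems have no oracle. Section~\ref{sec:runs}
classifies the extension problem for tables of marginals: it is in $\mathsf{P}$ for two chains
that grow one element at a time, and $\EXP$-complete for three.

Several ingredients are borrowed. The hidden optimum of Section~\ref{sec:hidden} is a variant of
the one in~\cite{NW78}. Simulating a machine by permuting coordinates goes back at least to Casanova,
Fagin, and Papadimitriou~\cite{CFP84}. Adding auxiliary elements to derive inequalities is standard
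in information theory~\cite{ZY98}.

\subsection{Technical Preliminaries}
We write $S+j$ for $S\cup\{j\}$, $w(S)$ for $\sum_{j\in S}w_j$, and $f_S(T):=f(S\cup T)-f(S)$.
If $f$ is a polymatroid then so is $f_S$, and $f_S(T)$ is nonincreasing in $S$. We say that $S$
\emph{spans} $T$ if $f_S(T)=0$. Polymatroids are closed under nonnegative combinations, truncations
$\min\{f,c\}$ with $c\ge0$, and substitutions $S\mapsto f(\bigcup_{i\in S}X_i)$. They satisfy the
Nemhauser--Wolsey constraints~\cite{NWF78}
\begin{equation}\label{eq:nw}
f(T)\le f(S)+\sum_{j\in T}f_S(j).
\end{equation}
Every basic inequality is a sum of at most $n^2$ \emph{elementary} ones. These are
$f_S(j)\ge f_{S+i}(j)$ for distinct $i,j\notin S$, and $f_{V\setminus\{j\}}(j)\ge0$.

Disjoint sets $B_1,\dots,B_r$ are \emph{independent} if $f(\bigcup_iB_i)=\sum_if(B_i)$. The
following is standard.
\begin{claim}\label{clm:indep}
If $B_1,\dots,B_r$ are independent and $P_i\subseteq B_i$, then $P_1,\dots,P_r$ are independent.
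\end{claim}
\begin{proof}
The quantity $f(A)+f(B)-f(A\cup B)=f(B)-f_A(B)$ is nonnegative and nondecreasing in $A$, and by
symmetry in $B$. Independence says that it vanishes for $A=B_1\cup\dots\cup B_{i-1}$ and $B=B_i$,
for each $i$. So it also vanishes for their subsets.
\end{proof}

\section{An Optimal Upper Bound from a Single Chain}\label{sec:chain}
Fix a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_m$. Let $\calQ$ consist of these sets,
all singletons, and any further sets of the form $S_i+j$. The queries of greedy, of lazy greedy, and
of the algorithm of~\cite{CC23} have this form. So do those of Method~3 of~\cite{BQS21}.

Let $u_i(j):=f_{S_{i'}}(j)$, where $i'\le i$ is the largest index with $S_{i'}+j\in\calQ$. Thus
$u_i(j)$ is nonincreasing in $i$, and is zero for $j\in S_i$. Define
\[
\hat f(T):=\min_i\big(f(S_i)+u_i(T)\big).
\]
Then $\opt_k(\hat f)$ is the value of the Nemhauser--Wolsey integer program on this chain, with each
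missing marginal replaced by the last known one.

\begin{theorem}\label{thm:chain}
The function $\hat f$ is the pointwise largest polymatroid that agrees with $f$ on $\calQ$. Hence
$\cert_k(f,\calQ)=\opt_k(\hat f)$. For each fixed $\eps>0$, a number between $\cert_k(f,\calQ)$ and
$(1+\eps)\cert_k(f,\calQ)$ can be computed in polynomial time with no further queries.
\end{theorem}
\begin{proof}
By \eqref{eq:nw}, every polymatroid that agrees with $f$ on $\calQ$ is at most $\hat f$. In
particular $f\le\hat f$. The $i$th term gives the reverse inequality at $S_i$ and at each
$S_i+j\in\calQ$. Monotonicity is clear. Submodularity is an instance of an argument of
Topkis~\cite{Top78}. Let $i\le i'$ attain the minimum for $T$ and $T'$ respectively. Use $i$ for
$T\cap T'$ and $i'$ for $T\cup T'$, and note that
\[
u_i(T\cap T')+u_{i'}(T\cup T')=u_i(T\cap T')+u_{i'}(T\setminus T')+u_{i'}(T')\le u_i(T)+u_{i'}(T').
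\]

For the algorithm, let $v$ be the value of greedy on $\hat f$. Then $v\le\opt_k(\hat f)\le2v$ and
$u_i(j)\le v$; we may assume $v>0$. Discard the indices with $f(S_i)>2v$, which never attain the
minimum on a feasible set. Among indices with the same $\lfloor f(S_i)/(\eps v)\rfloor$, keep only
the largest. At most $d:=2/\eps+1$ indices remain, and the minimum on each feasible set rises by at
most $\eps v$. Round each $u_i(j)$ up to a multiple of $\eps v/k$, which adds at most another
$\eps v$. In these units each $u_i(T)$ is an integer of size at most $k(k/\eps+1)$. As
in~\cite{PY00}, a dynamic program over the elements lists all attainable vectors
$(|T|,(u_i(T))_i)$, and so finds the rounded optimum. Finally, halve $\eps$.
\end{proof}

The linear relaxation with $0\le x_j\le1$ is nearly as good when singletons are small. On the
retained indices a basic optimal solution has at most $d$ fractional coordinates. Dropping them
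shows that the relaxation is at most $(1+\eps)\cert_k(f,\calQ)+d\max_jf(\{j\})$. So the bound
$\mathsf{GreeDual}_2$ of~\cite{CC23}, with the constraints $x_j\le 1$ added to its primal, is optimal
for its queries up to this error.

\section{Incompleteness under the Cardinality Constraint}\label{sec:main}
Fix a rational $\delta\in(0,1/5]$. Throughout this section $k$ is sufficiently large in terms of
$\delta$ and of the machine fixed in Section~\ref{sec:construction}.

\subsection{A Hidden Optimum}\label{sec:hidden}
Let $N$ have $k^4$ elements, $\rho:=1-1/k$, and $r:=\lfloor\delta k\rfloor\ge1$. Let
$\psi(s):=\rho^s$ for $s\le r$, and $\psi(s):=\rho^r(1-\frac{s-r}{k})$ for $r\le s\le k$. For each
$k$-set $T\subseteq N$ define
\[
f_0(S):=\min\{1-\delta,~1-\rho^{|S|}\},\qquad
f_T(S):=\min\{1-\delta,~1-\rho^{|S\setminus T|}\psi(|S\cap T|)\}.
\]
Put $\sigma:=\rho^k/k\ge\frac1{4k}$ and $\theta_0:=1-2\rho^k\ge0$, so that $\theta_0+\sigma k=\eta_k$.

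\begin{claim}\label{clm:hidden}
These functions are polymatroids with $0\le f_T-f_0\le1$. Moreover:
\begin{enumerate}
\item[(a)] $f_0(S)\le\theta_0+\sigma|S|$ for all $S$, with equality if $|S|=k$, while $f_T(T)=1-\delta$.
\item[(b)] $f_T(S)=f_0(S)$ if $|S|\le1$ or $|S|\ge k^2$. For any fixed $S$ and uniformly random $T$,
$\Pr[f_T(S)\ne f_0(S)]\le k^{-\delta k}$.
\end{enumerate}
\end{claim}
\begin{proof}
Both $\rho^s$ and $\psi(s)$ are nonnegative, nonincreasing and convex in $s$. So before truncation all
marginals are nonnegative and nonincreasing. Bernoulli's inequality gives $\psi(s)\le\rho^s$, and
hence $f_T\ge f_0$. The line $\theta_0+\sigma s$ meets the concave sequence $1-\rho^s$ at $s=k$ and
$s=k+1$. Together with $\eta_k\le 3/4$ and $\psi(k)\le r/k\le\delta$, this gives (a).

If $|S|\ge k^2$, both functions equal $1-\delta$. Otherwise they can differ only if
$|S\cap T|\ge r+1$, which has probability at most $\binom{k^2}{r+1}k^{-3(r+1)}\le k^{-\delta k}$.
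\end{proof}

\subsection{Enforcing Many Inequalities with Few Values}
A \emph{comparison} on a ground set $W$ consists of an index set $I$, sets $X_i,Y_i\subseteq W$ and
weights $w_i\ge0$ for $i\in I$, and an offset $\theta\ge0$. Write $X_S:=\bigcup_{i\in S}X_i$ and
$X:=X_I$, and likewise for $Y$. A function $h$ \emph{satisfies} the comparison if
\begin{equation}\label{eq:compare}
h(X_S)\le h(Y_S)+\theta+w(S)\qquad\text{for all }S\subseteq I.
\end{equation}
We call the inequality for a single $S$ an \emph{instance} of the comparison.

Let $M$ be at least $h(X)$, $h(Y)$, $\theta$ and every $w_i$, and let $M':=2M(|I|+1)$. Add new elements
$a$, $b$, and $z_i$ for $i\in I$, and write $Z_S:=\{z_i:i\in S\}$. For $P\subseteq W$ and
$S\subseteq I$ define
\begin{equation}\label{eq:ext}
\begin{aligned}
h^+(P\cup Z_S)&:=h(P)+2M|S|,\\
h^+(P\cup Z_S+a)&:=M'+h(P)+M|S|+w(S),\\
h^+(P\cup Z_S+b)&:=M'+h(P\cup Y_S)+M|S|,\\
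h^+(P\cup Z_S+a+b)&:=2M'-\theta+h_Y(P\cup X_S).
\end{aligned}
\end{equation}
Note that $h^+$ agrees with $h$ on subsets of $W$. The \emph{test sets} are $\{a\}$, $\{b\}$,
$\{a,b\}$, $X$, $X+a+b$, $Z_I$, and for each $i\in I$,
\[
\{z_i\},\quad\{a,z_i\},\quad\{a,b,z_i\},\quad X_i\cup\{a,b,z_i\},\quad Y_i+b,\quad Y_i+b+z_i.
\]

\begin{lemma}\label{lem:compare}
Let $h$ be a polymatroid in which $X$ and $Y$ are independent.
\begin{enumerate}
\item[(a)] If $h$ satisfies the comparison, then $h^+$ is a polymatroid.
\item[(b)] Every polymatroid $g$ that agrees with $h^+$ on the test sets satisfies the comparison.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We check the elementary inequalities. Each line of \eqref{eq:ext} is monotone and submodular
as a function of $P\cup Z_S$. In the four lines, an element $j\in W\setminus P$ has marginals
\[
h_P(j),\qquad h_P(j),\qquad h_{P\cup Y_S}(j),\qquad h_{P\cup X_S\cup Y}(j),
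\]
and an element $z_i$ with $i\notin S$ has marginals
\[
2M,\qquad M+w_i,\qquad M+h_{P\cup Y_S}(Y_i),\qquad h_{P\cup X_S\cup Y}(X_i).
\]
In each list the two middle terms are at most the first and at least the last. So adding $a$ or $b$
never raises these marginals. The inequality for the pair $a,b$ reads
$h_Y(P\cup X_S)\le h(P\cup Y_S)+\theta+w(S)$. It holds because, by \eqref{eq:compare},
\[
h_Y(P\cup X_S)\le h_Y(P)+h(X_S)\le h_{Y_S}(P)+h(Y_S)+\theta+w(S).
\]
Finally, the marginal of $a$ or $b$ over all other elements is at least
$M'-\theta-h(Y)-M|I|-w(I)\ge0$.

(b) The test values show that $X$ and $\{a,b\}$ are independent in $g$, and that $\{a,b,z_i\}$ spans
$X_i$. With Claim~\ref{clm:indep} this gives
\[
g(X_S)=g_{\{a,b\}}(X_S)\le g_{\{a,b\}}(Z_S).
\]
They also show that $g(\{a\})+g(\{b\})-g(\{a,b\})=\theta$. So submodularity for $Z_S+a$ and $Z_S+b$ gives
\[
g_{\{a,b\}}(Z_S)\le\theta+g_{\{a\}}(Z_S)+g_{\{b\}}(Z_S)-g(Z_S).
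\]
The $z_i$ are independent in $g$, so $g(Z_S)=2M|S|$. The remaining test values give
\begin{align*}
g_{\{a\}}(Z_S)&\le\sum_{i\in S}g_{\{a\}}(z_i)=M|S|+w(S),\\
g_{\{b\}}(Z_S)&\le g(Y_S)+\sum_{i\in S}g_{Y_i+b}(z_i)=g(Y_S)+M|S|.
\end{align*}
Substituting these proves \eqref{eq:compare} for $g$.
\end{proof}

\subsubsection*{Illustrative Example}
Take $h=f_0$, $I=N$, $X_j=\{j\}$, $Y_j=\emptyset$, offset $\theta_0$ and weights $\sigma$. By
Claim~\ref{clm:hidden} and Lemma~\ref{lem:compare}, $O(|N|)$ values of the polymatroid $f_0^+$ imply that
every $k$-subset of $N$ has value at most $\eta_k$. Without the new elements this would take
exponentially many values. Each $f_T^+$ has the same test values as $f_0^+$. It is ruled out because it
violates submodularity for $Z_T+a$ and $Z_T+b$, two sets that were never queried. Next we make the
existence of such a violation depend on the outcome of a long computation.

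\subsection{The Construction}\label{sec:construction}
\paragraph{The Machine.} Fix $L\in\EXP$. Chandra, Kozen, and Stockmeyer~\cite{CKS81} proved that
every such language is accepted by an alternating Turing machine in polynomial space. We may assume
that on input $x$ the machine uses a circular binary tape of $m=|x|^{O(1)}$ cells. Take $k$ to be the
larger of $|x|$ and a large constant.

A configuration is a pair $(q,\omega)$, where $q$ is a state and $\omega\in\{0,1\}^m$ is the tape read
from the head. A move $\pi$ possibly flips $\omega_1$ and then rotates $\omega$ by at most one place.
The \emph{accepting} configurations form the least set closed under a constant number of \emph{rules}
of the form
\begin{center}
if $\omega_1=\xi$ and $(q_1,\pi_1\omega),\dots,(q_p,\pi_p\omega)$ are accepting, then $(q,\omega)$ is accepting.
\end{center}
For each bit $\xi$, an existential state has one rule per move, a universal state has one rule listing
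all its moves, and an accepting final state has a rule with $p=0$. By inserting intermediate states we
make $q,q_1,\dots,q_p$ distinct in every rule. The initial configuration $(q_0,\omega^0)$ is accepting
if and only if $x\in L$.

\paragraph{The Registers.} Let $\Lambda:=N\cup([m]\times\{0,1\})$ and $\ell:=|\Lambda|$. Encode a tape
as $[\omega]:=\{(i,\omega_i):i\in[m]\}$. Each move $\pi$ acts as a permutation of $\Lambda$ that fixes
$N$ pointwise and maps $[\omega]$ to $[\pi\omega]$. The ground set $V_0$ is a disjoint union of
\emph{blocks}: the set $N$, and two copies of $\Lambda$, called \emph{registers}, for each state $q$.
We write $S^{q+}$ and $S^{q-}$ for the copies of $S\subseteq\Lambda$ in these registers.

Let $\beta(S):=2\ell|S|-|S|^2$. Its marginals are at least $1$, and fall by $2$ with each added element.
So $\beta+\Delta$ is a polymatroid for every $\Delta:2^\Lambda\to[0,1]$ with $\Delta(\emptyset)=0$.
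Let $T$ be a $k$-subset of $N$ or the symbol $0$. Define
\begin{equation}\label{eq:delta}
\Delta_q(R\cup[\omega]):=f_T(R)-f_0(R)\quad\text{if $R\subseteq N$ and $(q,\omega)$ is not accepting},
\end{equation}
and let $\Delta_q$ vanish on all other sets. Let $h_T$ be the polymatroid on $V_0$ obtained by summing
$f_T$ on $N$, $\beta+\Delta_q$ on each $\Lambda^{q+}$, and $\beta$ on each $\Lambda^{q-}$. For $T=0$
every $\Delta_q$ vanishes, so $h_0$ can be evaluated without running the machine. Fix an integer
$M=O(\ell^2)$ that bounds all the $h_T$.

\paragraph{The Comparisons.} For a polymatroid $g$ on $V_0$ with independent blocks, put
$e_q(S):=g(S^{q+})-g(S^{q-})$. When $g=h_T$ we have $e_q=\Delta_q$.

Each rule gives a comparison with index set $\Lambda$, offset $0$, and
\[
X_\lambda:=\{\lambda\}^{q+}\cup\bigcup_{t=1}^p\{\pi_t\lambda\}^{q_t-},\qquad
Y_\lambda:=\{\lambda\}^{q-}\cup\bigcup_{t=1}^p\{\pi_t\lambda\}^{q_t+}.
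\]
The index $(1,1-\xi)$ has weight $1$ and all others have weight $0$. By Claim~\ref{clm:indep}, this
comparison says
\begin{equation}\label{eq:rule}
e_q(S)\le\sum_{t=1}^pe_{q_t}(\pi_tS)+w(S)\qquad\text{for all }S\subseteq\Lambda.
\end{equation}
One more comparison has index set $N$, offset $\theta_0$, weights $\sigma$, and
\[
X_j:=\{j\}\cup([\omega^0]+j)^{q_0-},\qquad Y_j:=([\omega^0]+j)^{q_0+}.
\]
It says
\begin{equation}\label{eq:start}
g(R)\le e_{q_0}(R\cup[\omega^0])+\theta_0+\sigma|R|\qquad\text{for all nonempty }R\subseteq N.
\end{equation}
In every comparison $X$ and $Y$ meet different blocks, so they are independent in $h_T$. Apply
\eqref{eq:ext} to $h_T$ for each comparison in turn, always with the same $M$. Call the result $H_T$
and its ground set $V_1$. Let $\calQ_1$ consist of the blocks, $V_0$, $V_1$, and all test sets.

\paragraph{The Instance.} Elements of $V_1\setminus N$ have singleton value at most $2M(\ell+1)$. To
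keep them from affecting the optimum, we split each into $D:=8kM(\ell+1)$ pieces. Let
$V:=N\cup((V_1\setminus N)\times[D])$. For $R\subseteq N$ and $P_1,\dots,P_D\subseteq V_1\setminus N$,
define
\[
F_T\Big(R\cup\bigcup_{d=1}^D(P_d\times\{d\})\Big):=\frac1D\sum_{d=1}^DH_T(R\cup P_d).
\]
Then $F_T=f_T$ on subsets of $N$, and every element outside $N$ has singleton value at most $\sigma$.
For $P\subseteq V_1$ let $\widehat P:=(P\cap N)\cup((P\setminus N)\times[D])$, so that
$F_T(\widehat P)=H_T(P)$. The instance is $F:=F_0$. The family $\calQ$ consists of all singletons and
the sets $\widehat P$ for $P\in\calQ_1$.

\subsection{Analysis}
\begin{claim}\label{clm:valid}
The function $F_0$ is a polymatroid. If $x\notin L$, then so is every $F_T$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:compare}(a), it suffices to check \eqref{eq:rule} and \eqref{eq:start} for $h_T$. The
right side of \eqref{eq:rule} is nonnegative. If the left side is positive, then $S=R\cup[\omega]$ and
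$(q,\omega)$ is not accepting. So either $\omega_1\ne\xi$, and then $w(S)=1\ge\Delta_q(S)$, or some
$(q_t,\pi_t\omega)$ is not accepting, and then $\Delta_{q_t}(\pi_tS)=\Delta_q(S)$.

If $T=0$ or $x\notin L$, then $\Delta_{q_0}(R\cup[\omega^0])=f_T(R)-f_0(R)$. So \eqref{eq:start}
reduces to Claim~\ref{clm:hidden}(a).
\end{proof}

\begin{claim}\label{clm:local}
For every $P\subseteq V$ there is a family of $k^{O(1)}$ subsets of $N$, not depending on $T$, such
that $F_T(P)=F_0(P)$ whenever $f_T$ and $f_0$ agree on that family. If $P\in\calQ$, then
$F_T(P)=F_0(P)$ for every $T$.
\end{claim}
\begin{proof}
Each line of \eqref{eq:ext} evaluates $h$ on at most two sets, which do not depend on $h$. There are
constantly many comparisons, so $F_T(P)$ is a fixed function of $O(D)$ values of $h_T$. By
\eqref{eq:delta}, $h_T$ and $h_0$ agree on a set if $f_T$ and $f_0$ agree on its intersections with $N$
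and with the copies of $N$ in the registers. This proves the first statement.

For $P\in\calQ$, the sets on which $h_T$ is evaluated are singletons, unions of blocks, and sets
$X$, $Y$, $Y_i$, $X_i\cup Y$ or $X\cup Y$ of a comparison. Each meets every copy of $N$ in at most one
element or in all of it. Now apply Claim~\ref{clm:hidden}(b).
\end{proof}

\begin{mdframed}[backgroundcolor=gray!20,hidealllines=true]
\begin{theorem}\label{thm:main}
Fix $L\in\EXP$ and $\eps>0$. From a string $x$ one can compute in polynomial time an integer
$k\ge|x|$, a circuit evaluating a rational polymatroid $F$ with $\opt_k(F)=\eta_k$, and a family
$\calQ$, such that:
\begin{enumerate}
\item[(a)] If $x\in L$, then $\cert_k(F,\calQ)=\opt_k(F)$.
\item[(b)] If $x\notin L$, then $\cert_k(F,\calQ')\ge\left(\frac{e}{e-1}-\eps\right)\opt_k(F)$ for every
family $\calQ'$ of at most $2^k$ sets.
\end{enumerate}
\end{theorem}
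\end{mdframed}
\begin{proof}
The construction has polynomial size, and $F=F_0$ is evaluated directly from its formulas. Suppose
that a polymatroid $g$ on $V$ has the same singleton values as $F$ and satisfies
\begin{equation}\label{eq:goal}
g(R)\le\theta_0+\sigma|R|\qquad\text{for all }R\subseteq N.
\end{equation}
Each element outside $N$ adds at most $\sigma$, so $\opt_k(g)\le\theta_0+\sigma k=\eta_k$. By
Claim~\ref{clm:hidden}(a) this applies to $g=F$, and gives $\opt_k(F)=\eta_k$.

(a) Let $g$ be a polymatroid that agrees with $F$ on $\calQ$. Then $P\mapsto g(\widehat P)$ is a
polymatroid on $V_1$ that agrees with $H_0$ on $\calQ_1$. Its blocks are therefore independent, and by
Lemma~\ref{lem:compare}(b) it satisfies \eqref{eq:rule} and \eqref{eq:start}. Fix $R\subseteq N$. We
claim that $e_q(R\cup[\omega])\le0$ for every accepting $(q,\omega)$. Use induction on the derivation
of acceptance, and apply \eqref{eq:rule} for its last rule to $S=R\cup[\omega]$. The weight $w(S)$ is
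zero because $\omega_1=\xi$, and every term of the sum is at most zero by induction. Since
$(q_0,\omega^0)$ is accepting, \eqref{eq:start} now gives \eqref{eq:goal}.

(b) Collect the families of Claim~\ref{clm:local} over all $P\in\calQ'$. By Claim~\ref{clm:hidden}(b),
a random $f_T$ differs from $f_0$ on one of their sets with probability at most
$2^kk^{O(1)}k^{-\delta k}<1$. So some $F_T$ agrees with $F$ on $\calQ'$. It is a polymatroid by
Claim~\ref{clm:valid}, and $F_T(T)=1-\delta$. For small $\delta$ and large $k$ we have
$(1-\delta)/\eta_k\ge\frac{e}{e-1}-\eps$.
\end{proof}

We now derive the consequences stated in the introduction. An \emph{upper bound algorithm} receives
$k$, $\calQ$, and an oracle for a rational polymatroid $f$, and returns some $U\ge\opt_k(f)$. It is
\emph{$c$-competitive} if always $U\le c\cdot\cert_k(f,\calQ)$. A \emph{proof system}, in the spirit
of~\cite{CR79}, is a deterministic polynomial time verifier that receives $k$, a rational $U$, a
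string, and the oracle, and never accepts when $\opt_k(f)>U$. It is $c$-competitive if, whenever
$U\ge c\cdot\cert_k(f,\calQ)$, it accepts some string of polynomial length. Polynomials here are in
$n$, $|\calQ|$, and the bit lengths of the numbers.

\begin{corollary}\label{cor:main}
Fix $1\le c<\frac{e}{e-1}$.
\begin{enumerate}
\item[(a)] No deterministic polynomial time upper bound algorithm is $c$-competitive.
\item[(b)] Unless $\PSPACE=\EXP$, no deterministic upper bound algorithm that uses polynomial space and
polynomially many queries is $c$-competitive.
\item[(c)] A $c$-competitive proof system exists if and only if $\NP=\EXP$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $\eps>0$ and a rational $c'$ with $c\le c'<\frac{e}{e-1}-\eps$. Take any $L\in\EXP$ and run the
algorithm on the instance of Theorem~\ref{thm:main}, answering its queries with the circuit. If
$x\in L$, it returns at most $c'\eta_k$. If $x\notin L$ and $x$ is long, it makes at most $2^k$
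queries. By the proof of Theorem~\ref{thm:main}(b), it then behaves identically on a rational
polymatroid $F_T$ with optimum above $c'\eta_k$, so it returns more than $c'\eta_k$. Thus the
simulation decides $L$. This proves (b), and also (a) because $\mathsf{P}\ne\EXP$ by the time hierarchy
theorem.

The same argument, with $U=c'\eta_k$ and a guessed string, shows that a $c$-competitive proof system
puts $L$ in $\NP$. Conversely, given the values on $\calQ$, deciding whether $\cert_k(f,\calQ)\le U$ is
in $\EXP$: for each feasible $T$, maximize $g(T)$ by a linear program with $2^n$ variables. If
$\NP=\EXP$, a proof can consist of $\calQ$ and an $\NP$ witness for this statement.
\end{proof}

\subsection{An Unconditional Lower Bound for Branch-and-Cut}
Call a bound $U$ \emph{$t$-provable from $\calQ$} if, for every $k$-set $T$, there are at most $t$
basic inequalities that imply $g(T)\le U$ for all set functions $g$ that agree with $f$ on
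$\calQ\cup\{\emptyset\}$. The inequalities may depend on $T$, and there is no limit on the time spent
finding them.

A constraint \eqref{eq:nw} with $|T|=k$ follows from $O(k)$ basic inequalities. So the value of the
Nemhauser--Wolsey integer program on any set of constraints is $O(k)$-provable from the values that
define them. This covers every dual solution, and every run of constraint generation or
branch-and-cut on those constraints. The proof of the Balkanski--Qian--Singer bound given
in~\cite{CC23} is also of this kind.

\begin{theorem}\label{thm:local}
For every $\eps>0$ and all large $k$, there are a polymatroid $F$ on $k^{O(1)}$ elements and a family
$\calQ$ of $k^{O(1)}$ sets with $\cert_k(F,\calQ)=\opt_k(F)$, such that no bound below
$(\frac{e}{e-1}-\eps)\opt_k(F)$ is $2^k$-provable from any family of at most $2^k$ sets.
\end{theorem}
\begin{proof}
Apply the construction to a deterministic machine that counts to $4^k$ on $O(k)$ cells and then
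accepts. Its computation passes through distinct configurations $\chi_0,\chi_1,\dots$, and for
$i<4^k$ the only rule that applies to $\chi_i$ has the single premise $\chi_{i+1}$. The proof of
Theorem~\ref{thm:main}(a) gives $\cert_k(F,\calQ)=\opt_k(F)$.

Fix a family $\calQ'$ of at most $2^k$ sets, and choose $T$ as in the proof of
Theorem~\ref{thm:main}(b). For $\tau<4^k$, define $h_{T,\tau}$ and $F_{T,\tau}$ as before, but replace
``is not accepting'' in \eqref{eq:delta} by ``is one of $\chi_0,\dots,\chi_\tau$''. The proof of
Claim~\ref{clm:local} is unchanged, so every $F_{T,\tau}$ agrees with $F$ on $\calQ'$. Also
$F_{T,\tau}(T)=1-\delta$. The function $h_{T,\tau}$ is a polymatroid. As in Claim~\ref{clm:valid}, it
satisfies \eqref{eq:start}, and it satisfies every instance of \eqref{eq:rule} except possibly those
with $S=R\cup[\omega]$ and $(q,\omega)=\chi_\tau$. Thus each instance fails for at most one $\tau$.

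Now look again at the proof of Lemma~\ref{lem:compare}(a). Besides the bounds defining $M$, it derives
each elementary inequality of $h^+$ from $O(1)$ basic inequalities of $h$ and at most one instance of
the comparison. A basic inequality is a sum of $k^{O(1)}$ elementary ones, and there are constantly
many comparisons. So each basic inequality of $F_{T,\tau}$ follows from basic inequalities of
$h_{T,\tau}$ and $k^{O(1)}$ instances, which do not depend on $\tau$. Any $2^k$ basic inequalities
therefore exclude at most $2^kk^{O(1)}<4^k$ values of $\tau$. For a remaining $\tau$, the function
$F_{T,\tau}$ satisfies all of them, so they imply no bound on $g(T)$ below $1-\delta$.
\end{proof}

\section{Upper Bounds from Two and Three Runs}\label{sec:runs}
We now ask how far Theorem~\ref{thm:chain} extends. A \emph{run} is a sequence of distinct elements.
Its \emph{table} lists $f_R(j)$ for every prefix $R$, including the empty one, and every $j\in V$.
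Equivalently, it gives all the values $f(R)$ and $f(R+j)$. In this section the input is just a
collection of such tables. They are \emph{realizable} if they come from a common polymatroid.

A run and its reverse can force one element to stand for a whole set.
\begin{claim}\label{clm:proxy}
Let the elements of a run have weights $w\geq 0$, and let $S$ be a set of these elements. Suppose that
a polymatroid $g$ has $g(R)=w(R)$ and $g(R+j)=w(R\cup S)$ for every prefix and every suffix $R$. Then
$\{j\}$ and $S$ span each other.
\end{claim}
\begin{proof}
For $u\in S$, let $R$ be the prefix ending at $u$ and $R'$ the suffix starting at $u$. Then
\[
g(\{u,j\})\le w(R\cup S)+w(R'\cup S)-w(R\cup R')=w(S)=g(\{j\}).
\]
So $\{j\}$ spans $S$, and $g(S+j)=w(S)$. Each $u$ has marginal $w_u$ over all its predecessors, so
$g(S)\ge w(S)$. Hence $S$ spans $\{j\}$.
\end{proof}

\subsection{Two Runs}
\begin{theorem}\label{thm:two}
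For the tables of two runs, with $k$ part of the input, it is $\NP$-hard to approximate $\cert_k$ within
any constant below $\frac{e}{e-1}$. Realizability can be decided in polynomial time.
\end{theorem}
\begin{proof}
Feige~\cite{Feige98} proved that maximum $k$-coverage is $\NP$-hard to approximate within any such
constant. Take an instance in which every point lies in some set. Add each point as a singleton set,
which does not change the optimum. Let the two runs list the points in opposite orders. In any
polymatroid with these tables the points are independent, and by Claim~\ref{clm:proxy} each set and
its points span each other. So the coverage function is the only such polymatroid, and
$\cert_k=\opt_k$. The second statement is proved in Appendix~\ref{sec:two}.
\end{proof}

\subsection{Three Runs}
\begin{theorem}\label{thm:three}
Fix $k\ge2$. For realizable tables of three runs, it is $\EXP$-hard to approximate $\cert_k$ within any
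constant below $1/\eta_k$. This holds even if the tables contain all queries of greedy, in which case
the factor $1/\eta_k$ is achievable. Deciding realizability for three runs is $\EXP$-complete.
\end{theorem}
\begin{proof}
If the tables contain the queries of greedy, and greedy has value $v$, then $v\le\cert_k\le v/\eta_k$.
For hardness, take $V$, $\calQ$, $F_0$ and any one $F_1:=F_T$ from Section~\ref{sec:main}, built with
its own large cardinality bound. Scale both functions so that $F_1(T)-F_0(T)=1-\eta_k$. They agree on
$\calQ$, which contains $V$ and all singletons. If $x\notin L$, then $F_1$ is a polymatroid. If $x\in L$,
every polymatroid with these values on $\calQ$ is at most $F_0(T)$ on $T$.

\emph{A hidden pair.} Let $E:=V\cup\{c,c',t,t'\}$, $C:=\{c,c'\}$, $\Theta:=F_0(V)+2$,
$\gamma_0:=\eta_k$ and $\gamma_1:=1$. For $s\in\{0,1\}$ and $R\subseteq E$, let $J_s(R):=\Theta$ if $R$
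contains $t$ or $t'$. Otherwise let
\[
J_s(R):=F_s(R\cap V)+\min\{|R\cap C|,~2-\gamma_s\}.
\]
This is a polymatroid whenever $F_s$ is. The functions $J_0$ and $J_1$ agree on the family $\calS$
consisting of $\calQ$, $T\cup C$, $E$, and all singletons.

\emph{A tight instance for greedy.} Let $A:=\{y_1,\dots,y_k,o_1,\dots,o_k\}$. In the unit square, let the
$o_i$ be disjoint columns of width $1/k$, and the $y_i$ disjoint rows of height $(1-1/k)^{i-1}/k$. Let
$\phi_s(P)$ be the minimum of $\gamma_s$ and the area covered by $P\subseteq A$. For $i<k$, the functions
$\phi_0$ and $\phi_1$ agree on $\{y_1,\dots,y_i\}$ and on its one-element extensions.

\emph{Combining them.} Give weight $w_u:=1$ to $u\in C$, and $w_u:=\Theta$ to the other elements of $E$.
Add an element $\kappa$. For $P\subseteq A$ and $R\subseteq E$ define
\[
\Psi_s(P\cup R):=w(R\setminus C)+\min\{\phi_s(P)+|R\cap C|,~2\},\qquad
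\Psi_s(P\cup R+\kappa):=w(E)+J_s(R).
\]
Suppose $J_s$ is a polymatroid. Both expressions are monotone and submodular, and the first is at most
$w(E)$. So $\Psi_s$ is a polymatroid if adding $\kappa$ raises no marginal. This is clear for elements
outside $C$. For an element of $C$, the marginal without $\kappa$ is $1$ if the other element of $C$ is
absent, and $1-\phi_s(P)\ge1-\gamma_s$ if it is present. With $\kappa$ it is at most $1$ and at most
$1-\gamma_s$ respectively.

For each $S\in\calS$ add an element $j_S$, which is replaced by $S$ when $\Psi_s$ is evaluated. Then split
every element outside $A$ into $D$ pieces by averaging, as in Section~\ref{sec:construction}. Call the
result $\Phi_s$. Each piece has singleton value at most $w(E)/D$, which is below any desired constant
for a polynomially large $D$. Greedy on $\Phi_0$, with ties broken in favor of the $y_i$, then picks
$y_1,\dots,y_k$.

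\emph{The runs.} The first run lists the pieces of $t$, then those of $V$, then those of $C$, and then
those of $t'$. The second run is its reverse. The third lists $y_1,\dots,y_{k-1}$, then the pieces of
$\kappa$, and then the pieces of $t$. These tables evaluate $\phi_s$ only where $\phi_0=\phi_1$. They
evaluate $J_s$ only on $\calS$, on $\emptyset$, and on sets containing $t$ or $t'$. So $\Phi_0$ and
$\Phi_1$ have the same tables, and $\Phi_0$ realizes them. If $x\notin L$, then $\Phi_1$ is a
polymatroid and $\cert_k\ge\Phi_1(\{o_1,\dots,o_k\})=1$.

\emph{The case $x\in L$.} Let $g$ realize the tables. Let $K$ be the prefix of the third run that ends
with the last piece of $\kappa$, and let $\widehat C:=C\times[D]$. By Claim~\ref{clm:proxy}, the $d$th
piece of $j_S$ and the set $S\times\{d\}$ span each other. So the polymatroid
$R\mapsto D\cdot g_K(R\times\{d\})$ agrees with $J_0$ on $\calS$. Its value on $T$ is at most $F_0(T)$,
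and subadditivity gives
\begin{equation}\label{eq:pair}
D\cdot g_K(C\times\{d\})\ge J_0(T\cup C)-F_0(T)=2-\eta_k.
\end{equation}
The end of the third run shows that $g_K(E\times[D])\ge\Theta=\sum_dg_K(E\times\{d\})$. Thus the sets
$E\times\{d\}$ are independent in $g_K$, and $g_K(\widehat C)\ge2-\eta_k$ by Claim~\ref{clm:indep}.

Let $R$ be the shortest prefix and $R'$ the shortest suffix of the first run that contain $\widehat C$.
By the tables, each of $R$, $R'$ and $K$ spans $A$. Hence
$g(A\cup\widehat C)\le g(R)+g(R')-g(R\cup R')=2$, and
\[
2-\eta_k\le g_K(\widehat C)=g_{K\cup A}(\widehat C)\le g_A(\widehat C)\le2-g(A).
\]
So $g(A)\le\eta_k$, and $\cert_k\le\eta_k+k\,w(E)/D$. This proves the gap.

\emph{Realizability.} Add $C$ to $\calS$ and write down the tables of $\Phi_1$. They involve $F_1$ only
through its values on $\calQ$ and on $T$, so they can be computed in polynomial time. If $x\notin L$,
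they are realizable. If $x\in L$, a realization would satisfy both \eqref{eq:pair} and
$D\cdot g_K(C\times\{d\})=J_1(C)=1$, which is impossible. The problem is in $\EXP$ by linear
programming, and $\EXP$ is closed under complement.
\end{proof}

\section{Conclusion}
In this paper we measured upper bounds for $k$-MSM against the best bound that the known values
imply. On one chain, the Nemhauser--Wolsey constraints attain this benchmark. In general, the factor
$e/(e-1)$ achieved by the dual of Chakrabarty and Cote cannot be improved by any deterministic
polynomial time algorithm, or by any proof system unless $\NP=\EXP$. We have not determined the exact
complexity of $\cert_k$ for two runs, which lies between $\NP$-hard and $\EXP$; for fixed $k$ we know no
hardness. It would also be useful to find query patterns richer than a chain for which the best bound
remains easy to approximate.

\begin{thebibliography}{99}
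\small
\bibitem{BQS21} E.~Balkanski, S.~Qian, and Y.~Singer. Instance specific approximations for submodular maximization. In \emph{ICML}, 2021. arXiv:2102.11911.
\bibitem{BK18} U.~Bhaskar and G.~Kumar. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.
\bibitem{BV08} S.~Billey and R.~Vakil. Intersections of Schubert varieties and other permutation array schemes. In \emph{Algorithms in Algebraic Geometry}. Springer, 2008.
\bibitem{CFP84} M.~A. Casanova, R.~Fagin, and C.~H. Papadimitriou. Inclusion dependencies and their interaction with functional dependencies. \emph{J. Comput. Syst. Sci.}, 28(1), 1984.
\bibitem{CC23} D.~Chakrabarty and L.~Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.
\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1), 1981.
\bibitem{CR79} S.~A. Cook and R.~A. Reckhow. The relative efficiency of propositional proof systems. \emph{J. Symbolic Logic}, 44(1), 1979.
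\bibitem{DV12} S.~Dobzinski and J.~Vondr\'ak. From query complexity to computational complexity. In \emph{STOC}, 2012.
\bibitem{Feige98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{Han23} M.~Hannula. Information inequality problem over set functions. arXiv:2309.11818, 2023.
\bibitem{IMNP25} S.~Im, B.~Moseley, H.~Q. Ngo, and K.~Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. arXiv:2504.02770, 2025.
\bibitem{NW78} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3(3), 1978.
\bibitem{NW81} G.~L. Nemhauser and L.~A. Wolsey. Maximizing submodular set functions: formulations and analysis of algorithms. \emph{North-Holland Mathematics Studies}, 59, 1981.
\bibitem{NWF78} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Programming}, 14, 1978.
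\bibitem{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
\bibitem{SV14} C.~Seshadhri and J.~Vondr\'ak. Is submodularity testable? \emph{Algorithmica}, 69(1), 2014. arXiv:1008.0831.
\bibitem{Top78} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26(2), 1978.
\bibitem{ZTT26} L.~Zhang, X.~Tang, and J.~Tang. Data-dependent evaluations for budgeted submodular maximization. arXiv:2607.05759, 2026.
\bibitem{ZY98} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory}, 44(4), 1998.
\end{thebibliography}

\appendix
\section{Notes on the Realizability of Two Runs}\label{sec:two}
We show that realizable tables of two runs are always realized by a scaled rank function of
subspaces, and that a small linear program recognizes them. The argument was suggested by the known
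realizability of intersection patterns of three flags; see~\cite{BV08}.

Let the runs be $a_1,\dots,a_p$ and $b_1,\dots,b_q$, with prefixes $A_i$ and $B_l$. Let the rational
numbers $\alpha_j(i)$ and $\beta_j(l)$ be the listed marginals of $j$ over $A_i$ and $B_l$. Set
$A_{p+1}:=B_{q+1}:=V$ and $\alpha_j(p+1):=\beta_j(q+1):=0$. We reject unless $\alpha_{a_i}(i)=0$ and
$\beta_{b_l}(l)=0$ for all $i\le p$ and $l\le q$.

\paragraph{The Linear Program.} The variables are $\mu(i,l)\ge0$ and $\nu_j(i,l)\ge0$, for $j\in V$ and
$(i,l)\in[p+1]\times[q+1]$. The row constraints are
\begin{align}
\textstyle\sum_l\mu(i,l)&=\alpha_{a_i}(i-1)&&\text{for }i\le p,\tag{R1}\label{eq:r1}\\
\textstyle\sum_l\nu_j(i,l)&=\alpha_j(i-1)-\alpha_j(i)&&\text{for all }i,j,\tag{R2}\label{eq:r2}\\
\textstyle\sum_{l'\le l}\nu_j(i,l')&\le\textstyle\sum_{l'\le l}\mu(i,l')&&\text{for all }i,l,j.\tag{R3}\label{eq:r3}
\end{align}
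The column constraints are the same with the two runs exchanged. We claim that the tables are
realizable if and only if this program is feasible.

\paragraph{Sufficiency.} Scale the tables and a rational solution to integers. Take a real vector space
with $\mu(i,l)$ basis vectors in each cell $(i,l)$. Let $\calA_i$ be the span of the first $i$ rows and
$\calB_l$ the span of the first $l$ columns. For each $j$ and each cell, choose $\nu_j(i,l)$ generic
vectors of $\calA_i\cap\calB_l$. Let $U_j$ be the span of all vectors chosen for $j$.

By \eqref{eq:r3}, the vectors chosen for $j$ in row $i$ could be specialized to distinct basis vectors of
that row. Being generic, they are therefore independent modulo $\calA_{i-1}$. So \eqref{eq:r2} gives
$\dim(\calA_i+U_j)-\dim\calA_i=\alpha_j(i)$. For $j=a_i$, this identity and \eqref{eq:r1} show that
$\calA_{i-1}+U_{a_i}=\calA_i$. By induction, $\sum_{j\in A_i}U_j=\calA_i$ for $i\le p$. The same holds for
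columns. Thus $S\mapsto\dim\sum_{j\in S}U_j$ realizes the scaled tables.

\paragraph{Necessity.} Let $f$ realize the tables. For an array $r$, write
\[
\partial r(i,l):=r(i-1,l)+r(i,l-1)-r(i,l)-r(i-1,l-1).
\]
Let $r(i,l):=f(A_i\cup B_l)$ and $\mu:=\partial r$. Then $\mu\ge0$, and \eqref{eq:r1} follows by
telescoping. Fix $j$, and let $\gamma(i,l):=f_{A_i\cup B_l}(j)$ and $\zeta:=-\partial\gamma$. Since
$r+\gamma$ lists the values $f(A_i\cup B_l+j)$, we also have $\partial(r+\gamma)\ge0$. That is,
$\zeta\le\mu$.

Build a network with nodes $x_{i,l}$ and $y_{i,l}$ for each cell, sources $x_{i,0}$, and sinks $y_{0,l}$.
For each cell $(i,l)$, send
\begin{itemize}
\item flow $\gamma(i-1,l-1)-\gamma(i,l-1)\ge0$ from $x_{i,l-1}$ to $x_{i,l}$;
\item flow $\gamma(i-1,l-1)-\gamma(i-1,l)\ge0$ from $y_{i,l}$ to $y_{i-1,l}$;
\item flow $|\zeta(i,l)|$ from $x_{i,l}$ to $y_{i,l}$ if $\zeta(i,l)>0$, and in the opposite direction
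otherwise.
\end{itemize}
Flow is conserved, by the definition of $\zeta$ and because $\gamma$ vanishes on the last row and column.
The network is acyclic. Decompose the flow into paths, and let $\nu_j(i,l)$ be the amount sent from
$x_{i,0}$ to $y_{0,l}$. This gives \eqref{eq:r2} and its column version.

Along a path the row index never increases and the column index never decreases. So a path from
$x_{i,0}$ to $y_{0,l}$ uses an arc $x_{i,l'}\to y_{i,l'}$ with $l'\le l$, and an arc
$x_{i',l}\to y_{i',l}$ with $i'\le i$. Such an arc carries $\zeta\le\mu$. This gives \eqref{eq:r3} and its
column version, and completes the proof of Theorem~\ref{thm:two}.
\end{document}
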